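# Aggregation over time periods in formulations for the inventory routing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The vehicle index can be dropped from the arc variables of the Inventory Routing Problem (IRP) without weakening the standard linear programming bound. We determine what is lost when the period index is dropped as well. The aggregated relaxation keeps all inventory, delivery and visit variables and has one variable per arc. On each customer set, it sums the strongest capacity or connectivity cut of every period.

Consider $n$ customers, $H$ periods and symmetric costs satisfying the triangle inequality. If every customer needs a delivery and the inequality requiring at least one visit is imposed, the worst-case loss is a factor $\Theta(\log\min\{n,H\})$. Without that inequality it is $\Theta(\min\{H,\log n\})$. With asymmetric costs it can reach $H$ even when the inequality is imposed. The main tool is a bound on the flow-cut gap for packing Steiner trees with integer demands. It is logarithmic in the total demand and independent of the number of terminals.

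**Keywords:** Inventory routing; aggregated formulation; linear programming relaxation; worst-case analysis; flow-cut gap.

## 1 Introduction

In the IRP, a supplier decides when to visit its customers, how much to deliver and which routes to use, so as to minimize routing and holding costs over a planning horizon. Most exact methods apply branch-and-cut to arc-based models (see Archetti et al. (2007), Adulyasak et al. (2014), Archetti et al. (2014), Coelho and Laporte (2014)). A route-based method is given by Desaulniers et al. (2016).

Most variables of an arc-based model are arc variables, which may be indexed both by vehicle and by period. Archetti and Ljubić (2021) proved that the first index is unnecessary for the linear programming (LP) bound. With fractional capacity cuts and generalized subtour elimination constraints, summing over the vehicles leaves the bound unchanged.

We ask the same question about the second index: how much of the bound survives if the arc variables are also summed over the periods? This reduces the number of variables from order $n^2H$ to order $n^2+nH$. We are not aware of an earlier study of this question.

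**Our contribution:** For symmetric metric costs, we determine the worst-case loss up to a constant factor. The answer depends on a simple valid inequality, which says that a customer who needs a delivery is visited at least once. If it is imposed for every customer, the loss is $\Theta(\log\min\{n,H\})$. Without it, the loss is $\Theta(\min\{H,\log n\})$. The upper bounds preserve the fleet size and all delivery, inventory and customer visit variables. We also show that a factor $H$ can be lost, even with the inequality, if costs are asymmetric or if only identical cuts are summed.

The main step concerns $k$ terminal sets in a graph where the capacity of every cut is at least the number of sets it splits. We prove that Steiner trees for all the sets can then be packed fractionally with congestion $O(\log k)$, whatever the sizes of the sets.

Such a bound is known for pairs (Linial et al. (1995), Aumann and Rabani (1998)). For nested sets it follows from the analysis of the tree heuristic by Goemans and Bertsimas (1993). For arbitrary sets, the bounds we know depend on the number of vertices or terminals. Klein et al. (1997) gave a polylogarithmic bound. Bryant and Tupper (2014) related the problem to embeddings of diversities, and random tree embeddings give a bound logarithmic in the number of vertices (see Jozefiak and Shepherd (2023), Theorem 3.17) or of terminals (using Gupta et al. (2010)). These results give the $\log n$ terms above. The $\log H$ term requires the new bound.

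Section 2 fixes the notation, and Section 3 presents the two relaxations and the main theorem. Section 4 proves the result on Steiner trees. Upper and lower bounds for the IRP follow in Sections 5 and 6, and Section 7 concludes.

## 2 Problem Definition

We use the notation of Archetti and Ljubić (2021). The vertex set $N$ of a complete digraph consists of the depot $0$ and a set $N'$ of $n$ customers. The periods are $T=\{1,\dots,H\}$, and there are $m\ge 1$ vehicles of capacity $\mathcal Q$. Arc costs $c_{ij}\ge0$ satisfy the triangle inequality throughout.

Customer $i$ consumes $r_{it}$ in period $t$ and has storage capacity $U_i$. The supplier produces $r_{0t}$. Each vertex has an initial stock $I_{i0}$ and a unit holding cost $h_i\ge 0$. All data are rational. A feasible plan avoids stockouts, respects all capacities and visits each customer at most once per period. We say that customer $i$ *needs a delivery* if $\sum_t r_{it}>I_{i0}$.

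The arcs entering and leaving a set $S$ are denoted by $\delta^-(S)$ and $\delta^+(S)$. In an undirected graph, $\delta(S)$ is the cut of $S$. A vector evaluated at a set stands for the sum of its entries over that set, and $c(x)$ is the cost of $x$. A set $S$ *splits* a set $V$ if $V\cap S$ and $V\setminus S$ are both nonempty.

We repeatedly use the following identity, valid for undirected edge weights $x$ and any vertex function $f\ge 0$:

$$\sum_{uv}x_{uv}\,|f(u)-f(v)|=\int_0^\infty x\big(\delta(\{f>\theta\})\big)\,d\theta. \tag{1}$$

## 3 Period-Indexed and Period-Aggregated Formulations

All variables are continuous. Both relaxations use inventory levels $I_{it}$, delivered quantities $Q_i^t$, visit variables $Z_i^t$ and numbers of vehicles $Z_0^t$. Let $C_i^t=\min\{U_i,\mathcal Q,\sum_{s\ge t}r_{is}\}$. The common constraints are, for $i\in N'$ and $t\in T$,

$$I_{0t}=I_{0,t-1}+r_{0t}-Q^t(N')\ge0,\qquad I_{it}=I_{i,t-1}-r_{it}+Q_i^t\ge 0, \tag{2a}$$

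$$Q_i^t\le U_i-I_{i,t-1},\qquad 0\le Q_i^t\le C_i^tZ_i^t, \tag{2b}$$

$$0\le Z_i^t\le\min\{1,Z_0^t\},\qquad Q^t(N')/\mathcal Q\le Z_0^t\le m. \tag{2c}$$

The holding cost is $\sum_{i\in N}\sum_{t\in T}h_iI_{it}$. For a nonempty set $S\subseteq N'$, put

$$b^t(S)=\max\Big\{Q^t(S)/\mathcal Q,\ \max_{i\in S}Z_i^t\Big\}.$$

### 3.1 Period-Indexed Formulation (PI)

This model has arc variables $X^t\ge0$. It minimizes the holding cost plus $\sum_t c(X^t)$, subject to (2) and

$$X^t(\delta^-(i))=X^t(\delta^+(i))=Z_i^t\qquad i\in N,\ t\in T, \tag{3a}$$

$$X^t(\delta^-(S))\ge b^t(S)\qquad \emptyset\ne S\subseteq N',\ t\in T. \tag{3b}$$

Constraints (3b) are the fractional capacity cuts and the connectivity cuts. Thus PI is the LP-relaxation of the model A+FCC+GSEC of Archetti and Ljubić (2021). By their Theorems 4 and 5, its value $z$ is also the value of the compact model LOAD+MCF and of the vehicle-indexed model D+FCC+GSEC.

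### 3.2 Period-Aggregated Formulation (PA)

This model has a single arc vector $\bar X\ge 0$, which represents $\sum_tX^t$. It minimizes the holding cost plus $c(\bar X)$, subject to (2) and

$$\bar X(\delta^-(i))=\bar X(\delta^+(i))=\sum_{t}Z_i^t\qquad i\in N, \tag{4a}$$

$$\bar X(\delta^-(S))\ge\sum_t b^t(S)\qquad \emptyset\ne S\subseteq N'. \tag{4b}$$

Constraint (4b) stands for a family of linear inequalities, one for each way of selecting a cut on $S$ in every period. We denote the value of PA by $\bar z$. Clearly $\bar z\le z$.

One could instead sum only identical cuts, as is done for vehicles. This replaces (4b) by the weaker constraints

$$\bar X(\delta^-(S))\ge\sum_tQ^t(S)/\mathcal Q,\qquad \bar X(\delta^-(S))\ge\sum_t Z_i^t\quad (i\in S). \tag{5}$$

### 3.3 Strength of the Period-Aggregated Formulation

If every customer needs a delivery, the *visit inequalities*

$$\sum_{t\in T}Z_i^t\ge1\qquad i\in N' \tag{V}$$

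are valid. They are implied by inequalities of Coelho and Laporte (2014), numbered (21) in Archetti and Ljubić (2021). Let $z^+$ and $\bar z^+$ be the values of PI and PA with (V) added.

**Theorem 1** *Let the costs be symmetric and let $n,H\ge2$.*

*(a) If every customer needs a delivery, then $z^+\le O(\log\min\{n,H\})\,\bar z^+$.*

*(b) Without (V), $z\le O(\min\{H,\log n\})\,\bar z$.*

*Both orders of growth are attained by single-vehicle instances with at most $n$ customers and at most $H$ periods.*

Table 1 collects these results and those of Section 6.2.

| Costs | Aggregated cuts | With (V) | Worst-case ratio |
|---|---|---|---|
| symmetric | (4b) | yes | $\Theta(\log\min\{n,H\})$ |
| symmetric | (4b) | no | $\Theta(\min\{H,\log n\})$ |
| asymmetric | (4b) | yes | at least $H$, for $n=H^2+H-1$ |
| symmetric | (5) | yes | at least $H$, for $n=H+1$ |

Table 1: Ratio of the period-indexed bound to the period-aggregated bound.

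## 4 A Cut Bound for Families of Trees

Let $\operatorname{mst}(V)$ be the cost of a minimum spanning tree on $V$. The sets in the next theorem need not be distinct.

**Theorem 2** *There is an absolute constant $\beta$ with the following property. Let $c\ge 0$ be symmetric costs on a finite set $N$ that satisfy the triangle inequality, and let $V_1,\dots,V_k\subseteq N$ be nonempty. If edge weights $x\ge0$ satisfy*

$$x(\delta(S))\ge|\{j: S\text{ splits }V_j\}|\qquad S\subseteq N, \tag{6}$$

*then $\sum_{j=1}^k\operatorname{mst}(V_j)\le\beta(1+\ln k)\,c(x)$.*

The proof charges the components that arise in Kruskal's algorithm to nearby edges. The charging rule depends on how fast the number of sets met by a ball grows with its radius. This number never exceeds $k$, so around any point it can double at only $O(\log k)$ scales.

We borrow three devices. Moats around components come from Agrawal et al. (1995) and Goemans and Williamson (1995). Harmonic charging and telescoping over scales come from Calinescu et al. (2005) and Fakcharoenphol et al. (2004). Lemma 2 is a version of their partitions in the style of the partitions of unity of Lee and Naor (2005). The difference here is that growth is measured by the number of sets, which is not an additive measure.

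### 4.1 Preliminaries

The costs $\lceil\omega c_{uv}\rceil+100$, for $u\ne v$, form a metric. After division by $\omega$, they tend to $c$ as $\omega\to\infty$. By continuity, we may therefore assume that all distances between distinct points are integers greater than $96$.

Replace each edge $uv$ by a path of $c_{uv}$ edges of length one and weight $x_{uv}$. Let $P$ be the new vertex set and $d$ its distance, which agrees with $c$ on $N$. Condition (6) holds for all $S\subseteq P$, because $\delta(S)$ contains an edge of every path whose ends are split by $S$. Let $\mu(p)$ be the total weight of the edges at $p$, so that

$$\mu(P)=2c(x).$$

For a point or a set $K$, write $B(K,s)=\{p:d(p,K)\le s\}$. Define

$$g(S)=|\{j:V_j\cap S\ne\emptyset\}|,\qquad g_p(s)=\max\{1,g(B(p,s))\}.$$

Choose one *anchor* in each $V_j$, and let $\mathcal A$ be the set of anchors. A set containing no anchor splits every $V_j$ that it meets.

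A *scale* is a number $R\in\{1,2,4,\dots\}$. Join two points of $V_j$ when their distance is at most $96R$. If this graph has at least two components, each component is called a *cluster* of scale $R$ and index $j$. Clusters with different scales or indices are counted separately, even if they coincide as sets.

Let $\kappa_j(\tau)$ be the number of components of $V_j$ when points at distance at most $\tau$ are joined. Kruskal's algorithm gives $\operatorname{mst}(V_j)=\int_0^\infty(\kappa_j(\tau)-1)\,d\tau$. The integrand is nonincreasing and is constant on $[0,96]$. Hence

$$\sum_j\operatorname{mst}(V_j)\le192\sum_{\text{clusters }K}\operatorname{scale}(K). \tag{7}$$

### 4.2 Two Estimates

**Lemma 1** *Let $K\subseteq P$ be nonempty, and let $0\le s_1<s_2\le d(K,\mathcal A)$ be integers. Then*

$$\mu(\{p:s_1\le d(p,K)<s_2\})\ge(s_2-s_1)\,g(B(K,s_1)).$$

**Proof** Let $s\in[s_1,s_2)$ be an integer. The set $B(K,s)$ contains no anchor, so its cut has weight at least $g(B(K,s_1))$. Every edge of this cut has an end at distance exactly $s$ from $K$. Summing over $s$ gives the claim. ■

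**Lemma 2** *Take any family of clusters of scale $R$. Choose one representative point in each, and let $W$ be the multiset of representatives. Let $\rho\le16R$ be a positive integer, and let $\nu\ge0$ be vertex weights with $\nu(B(w,2\rho))\ge1$ for all $w\in W$. Then*

$$\rho\,|W|\le8\sum_{p\in B(W,6\rho)}\mu(p)\,\ln\frac{1+\nu(B(p,4\rho))}{1+\nu(B(p,2\rho))}.$$

**Proof** Put $\sigma_p(s)=1+\nu(B(p,s))$, and fix an integer $s$ with $2\rho<s\le3\rho$. For $y\in P$, define

$$f_y(p)=\begin{cases}\nu(y)/\sigma_p(s)&\text{if }d(p,y)\le s,\\0&\text{otherwise.}\end{cases}$$

For $\theta\ge 0$, the set $\{f_y>\theta\}$ has diameter at most $6\rho\le96R$. It therefore meets at most one cluster of scale $R$ with any given index. So the representatives it contains have distinct indices, and it splits each of the corresponding sets $V_j$. By (6) and (1),

$$\sum_{w\in W}f_y(w)\le\sum_{uv}x_{uv}|f_y(u)-f_y(v)|.$$

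Sum over $y\in Y:=B(W,3\rho)$. For $w\in W$ we have $\sum_{y\in Y}f_y(w)=1-1/\sigma_w(s)\ge1/2$. Thus

$$\frac{|W|}2\le\sum_{uv}x_{uv}\sum_{y\in Y}|f_y(u)-f_y(v)|. \tag{8}$$

Only edges with an end in $B(W,6\rho)$ contribute. For each such edge, fix an end $u\in B(W,6\rho)$, independently of $s$, and let $v$ be the other end.

Both $B(u,s)$ and $B(v,s)$ contain $B(u,s-1)$ and lie in $B(u,s+1)$. Hence $f_y(u)$ and $f_y(v)$ are both at least $\nu(y)/\sigma_u(s+1)$ for $y\in B(u,s-1)$. These common lower bounds sum to $(\sigma_u(s-1)-1)/\sigma_u(s+1)$. Each of $\sum_{y\in P}f_y(u)$ and $\sum_{y\in P}f_y(v)$ is at most $1-1/\sigma_u(s+1)$. Consequently,

$$\sum_{y\in P}|f_y(u)-f_y(v)|\le2\Big(1-\frac{\sigma_u(s-1)}{\sigma_u(s+1)}\Big)\le2\ln\frac{\sigma_u(s+1)}{\sigma_u(s-1)}.$$

Over the $\rho$ values of $s$, the right-hand sides sum to at most $4\ln(\sigma_u(4\rho)/\sigma_u(2\rho))$. Summing (8) over $s$ proves the lemma. ■

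### 4.3 Proof of Theorem 2

We divide the clusters into four classes and bound the sum of the scales in each class. Below, $K$ is a cluster of scale $R$ and index $j$.

*Class 1: $d(K,\mathcal A)\le32R$.* Represent $K$ by a point nearest to $\mathcal A$. At each scale, apply Lemma 2 with $\rho=16R$ and with $\nu$ the indicator vector of $\mathcal A$. This gives

$$R\,|W|\le\frac12\sum_{p\in P}\mu(p)\ln\frac{1+|\mathcal A\cap B(p,64R)|}{1+|\mathcal A\cap B(p,32R)|}.$$

The logarithms telescope over the scales, so the class contributes at most $\frac12\ln(1+k)\,\mu(P)$.

Every other cluster satisfies $d(K,\mathcal A)>32R$. Represent it by a point $w\in K$ that maximizes $g_w(24R)$.

*Class 2: $g_w(24R)\le2g_w(11R)$.* Consider the moat $D_K=\{p:11R\le d(p,K)<12R\}$. By Lemma 1,

$$\mu(D_K)\ge R\,g_w(11R)\ge R\,g_w(24R)/2.$$

Let $p\in D_K$, and let $v\in K$ be nearest to $p$. The rest of $V_j$ is more than $96R$ away from $K$, so $d(p,V_j)=d(p,v)$. The ball of this radius around $p$ lies in $B(v,24R)$. By the choice of $w$, we have $g_p(d(p,V_j))\le g_w(24R)$. Therefore

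$$R\le2\sum_{p\in D_K}\frac{\mu(p)}{g_p(d(p,V_j))}.$$

A point $p$ lies in at most one moat of index $j$: the distance $d(p,V_j)$ determines $R$, and $K$ is the nearest cluster of that scale and index. If the sets $V_j$ are sorted by their distance from $p$, the $i$-th has $g_p(d(p,V_j))\ge i$. The class thus contributes at most $2(1+\ln k)\,\mu(P)$.

The remaining clusters satisfy $g_w(24R)>2g_w(11R)$. Define

$$\Lambda_p(R)=\ln\frac{g_p(64R)}{g_p(R)}\ge 0.$$

Since $g_p$ is nondecreasing with values in $[1,k]$,

$$\sum_R\Lambda_p(R)\le6\ln k. \tag{9}$$

Suppose $p$ is within $10R$ of the representative $w$ of a remaining cluster of scale $R$. Then $g_p(R)\le g_w(11R)$ and $g_p(64R)\ge g_w(24R)$, so

$$\Lambda_p(R)\ge\ln2. \tag{10}$$

*Class 3: remaining clusters with $\mu(B(w,10R))\ge R\,g_w(20R)$.* Here

$$R\le\sum_{p\in B(w,10R)}\frac{\mu(p)}{g_w(20R)}.$$

Fix $p$ and $R$, and suppose that $q\ge1$ representatives of this class and scale lie within $10R$ of $p$. They are within $20R$ of each other, so their indices are distinct and each has $g_w(20R)\ge q$. The total coefficient of $\mu(p)$ at scale $R$ is thus at most $1$, which by (10) is at most $\Lambda_p(R)/\ln2$. By (9), the class contributes at most $9\ln k\;\mu(P)$.

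*Class 4: remaining clusters with $\mu(B(w,10R))<R\,g_w(20R)$.* At scale $R$, we use Lemma 2 with $\rho=R$ and $\nu=\mu/R$. Let $p$ be within $6R$ of a representative $w$. Then $d(p,\mathcal A)>26R$, and Lemma 1 with $K=\{p\}$, $s_1=R$ and $s_2=2R$ gives

$$\nu(B(p,2R))\ge g(B(p,R)).$$

For $p=w$, this verifies the hypothesis of Lemma 2. In general, it gives $1+\nu(B(p,2R))\ge g_p(R)$. Moreover, $B(p,4R)\subseteq B(w,10R)$, so

$$1+\nu(B(p,4R))\le1+g_w(20R)\le2g_p(64R).$$

The logarithm in Lemma 2 is therefore at most $\ln2+\Lambda_p(R)$, which by (10) is at most $2\Lambda_p(R)$. By (9), the class contributes at most $96\ln k\;\mu(P)$.

The four classes together contribute at most $108(1+\ln k)\,\mu(P)$. With (7) and $\mu(P)=2c(x)$, this proves the theorem for $\beta=192\cdot108\cdot2$. ■

**Corollary 1** *Consider a connected undirected graph with capacities, and terminal sets with positive integer demands of total $D$. Suppose that the capacity of every cut is at least the total demand of the sets it splits. Then all demands can be met by a fractional packing of Steiner trees that exceeds the capacities by a factor of at most $\beta(1+\ln D)$.*

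**Proof** By LP duality, the least such factor is a maximum over nonnegative edge lengths. The quantity maximized is the demand-weighted sum of the shortest Steiner tree lengths, divided by the capacity-weighted sum of the edge lengths. Repeat each set as many times as its demand, and apply Theorem 2 to the shortest-path distances. ■

## 5 Upper Bounds

In this section the costs are symmetric. Fix a rational optimal solution $(I,Q,Z,\bar X)$ of PA, with or without (V), and put $x_{ij}=\bar X_{ij}+\bar X_{ji}$. Then $c(x)=c(\bar X)$, and (4) gives

$$x(\delta(S))\ge2\sum_tb^t(S)\qquad\emptyset\ne S\subseteq N'. \tag{11}$$

The next lemma shows that vehicle capacity and fleet size add at most $c(x)$ to the cost of restoring the period index.

**Lemma 3** *For each $t$, let $\tau^t$ be a random tour through the depot that visits each customer $i$ with probability at least $Z_i^t$. Then PI has a solution with the same $I$, the same $Q$ and the same $Z_i^t$ for $i\in N'$, such that*

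$$\sum_tc(X^t)\le\sum_t\mathbb E\,c(\tau^t)+c(x).$$

**Proof** Fix $t$. The numbers $Q_i^t/\mathcal Q$ lie in $[0,1]$ and sum to at most the integer $m$. Hence there is a random set $F\subseteq N'$ with $|F|\le m$ and $\Pr(i\in F)=Q_i^t/\mathcal Q$. We have

$$\Pr(i\in F)\le Z_i^t\le\Pr(i\in F\cup\tau^t).$$

Keep every customer in $F$. Keep each customer of $\tau^t\setminus F$ with a probability chosen so that, overall, $i$ is kept with probability exactly $Z_i^t$.

Serve each customer in $F$ by a separate trip carrying the load $\mathcal Q$. Visit the other kept customers on one route, in the order of $\tau^t$, and deliver nothing to them. If $F\ne\emptyset$, merge this route with one of the trips. This gives at most $m$ customer-disjoint routes of load at most $\mathcal Q$, with total cost at most $c(\tau^t)+2\sum_{i\in F}c_{0i}$.

Each outcome satisfies the linear constraints (3) with its own visits and quantities. Let $X^t$ be the expected arc vector and $Z_0^t$ the expected number of routes. Then (3) holds with the given quantities and customer visits, and so does (2c). Constraints (2a) and (2b) involve only unchanged variables, so they need not hold in individual outcomes.

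Finally, (1) with $f(i)=c_{0i}$ and (11) give the radial bound of Haimovich and Rinnooy Kan (1985):

$$2\sum_t\sum_{i\in N'}c_{0i}\,Q_i^t/\mathcal Q\le\sum_{ij}x_{ij}|c_{0i}-c_{0j}|\le c(x).\qquad■$$

**Proof of the upper bounds in Theorem 1** We construct the tours in three ways.

- *A factor $O(\log H)$ under (V).* For $t,j\in\{1,\dots,H\}$, let $V_{tj}=\{0\}\cup\{i\in N':HZ_i^t>j-1\}$. The number of these sets split by a nonempty $S\subseteq N'$ is

$$\sum_t\Big\lceil H\max_{i\in S}Z_i^t\Big\rceil\le H\Big(1+\sum_t\max_{i\in S}Z_i^t\Big)\le2H\sum_t\max_{i\in S}Z_i^t\le H\,x(\delta(S)).$$

  The second inequality uses (V). Sets containing the depot are covered by taking complements, so Theorem 2 applies to $Hx$ with $k=H^2$. To obtain $\tau^t$, choose $j$ uniformly, double a minimum spanning tree of $V_{tj}$ and shortcut it. Customer $i$ is visited with probability $\lceil HZ_i^t\rceil/H\ge Z_i^t$, and $\sum_t\mathbb E\,c(\tau^t)\le2\beta(1+2\ln H)\,c(x)$.

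- *A factor $O(\log n)$.* We use the standard tree embedding argument. By Fakcharoenphol et al. (2004), there is a random edge-weighted tree containing $N$ whose path distances $c'$ satisfy $c'\ge c$ and $\mathbb E\,c'\le O(\log n)\,c$. Choose $\theta$ uniformly in $[0,1]$. Obtain $\tau^t$ by doubling and shortcutting the subtree that spans $\{0\}\cup\{i\in N':Z_i^t>\theta\}$. A tree edge that separates the customer set $S$ from the depot belongs to this subtree with probability $\max_{i\in S}Z_i^t$. By (11), $\sum_t\mathbb E\,c(\tau^t)\le\mathbb E\,c'(x)\le O(\log n)\,c(x)$.

- *A factor $O(H)$.* We use the following result of Bang-Jensen et al. (1995). For every integer $q\ge 1$, an Eulerian digraph has $q$ arc-disjoint arborescences rooted at $0$ such that each vertex $i$ lies in at least $\min\{q,\lambda_i\}$ of them. Here $\lambda_i$ is the maximum number of arc-disjoint paths from $0$ to $i$. Apply this to the multidigraph $q\bar X$, where $q$ is a common denominator. By (4b), $\lambda_i\ge qZ_i^t$ for every $t$. Doubling and shortcutting a uniformly chosen arborescence gives a suitable $\tau^t$ of expected cost at most $2c(x)$. Hence $\sum_t\mathbb E\,c(\tau^t)\le2H\,c(x)$.

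Lemma 3 leaves the nonnegative holding cost unchanged and preserves (V). The first two constructions therefore prove (a), and the last two prove (b). ■

The same proof applies if any further linear constraints on $I$, $Q$ and the customer visit variables are added to both models.

## 6 Lower Bounds

Visits are decisions in the IRP, so we first show that any pattern of visits can be forced.

**Lemma 4** *Let arc costs and rational numbers $\hat Z_i^t\in[0,1]$, for $i\in N'$ and $t\in T$, be given. Put $\hat Z_0^t=\max_{i\in N'}\hat Z_i^t$. There is a feasible single-vehicle instance with these costs such that:*

1. *Every optimal solution of PI, with or without (V), has $Z_i^t\ge\hat Z_i^t$ for all $i\in N'$ and $t\in T$.*
2. *$\hat Z$ extends to a solution of (2) with zero holding cost and $Q_i^t/\mathcal Q=\hat Z_i^t/n$. For this solution, $b^t(S)=\max_{i\in S}\hat Z_i^t$.*
3. *Every customer with $\sum_t\hat Z_i^t>0$ needs a delivery.*

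**Proof** Choose an integer $U\ge 1$ such that all $q_i^t=U\hat Z_i^t$ are integers, and let $\mathcal Q=nU$. For the customers, set

$$U_i=U,\quad I_{i0}=U-q_i^1,\quad r_{it}=q_i^{t+1}\ \ (t<H),\quad r_{iH}=U,\quad h_i=0.$$

For the supplier, set $I_{00}=0$ and $r_{0t}=q^t(N')$. Then $C_i^t=U$. The choice $Q=q$ satisfies (2) with $Z=\hat Z$ and $I_{0t}=0$ for all $t$. These quantities can also be delivered by one tour through all customers in each period. This proves feasibility and statement 2. Statement 3 holds because $\sum_tr_{it}-I_{i0}=\sum_tq_i^t$.

In any solution of (2), the storage constraints give $\sum_{s\le t}Q_i^s\le\sum_{s\le t}q_i^s$. The sum over $i$ of the slacks in these inequalities is $I_{0t}$. Hence $\sum_tI_{0t}=0$ forces $Q=q$, and then $Z_i^t\ge\hat Z_i^t$ by (2b).

The feasible region of PI is a polytope, and it contains a point with $\sum_tI_{0t}=0$. It has finitely many vertices, so for sufficiently large $h_0$ every optimal solution has $\sum_tI_{0t}=0$. ■

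### 6.1 Symmetric Costs

We use diamond graphs, as in Imase and Waxman (1991), with nested visit sets. The ratio obtained is the sum that appears in the analysis of Goemans and Bertsimas (1993).

**Theorem 3** *Let $L\ge1$ and $M\ge2$ be integers. There are single-vehicle instances with symmetric costs and positive LP values, in which every customer needs a delivery, such that:*

*(a) $H=2^{L-1}$, $n=(4^L-1)/3$ and $z^+\ge\frac{L+1}2\,\bar z^+$;*

*(b) $H=L$, $n=\sum_{j=1}^{L}(2M)^{j-1}$ and $z\ge\big(1+(L-1)(1-1/M)\big)\,\bar z$.*

**Proof** Put $\lambda_j=2^{1-j}$ and $\varphi_j=M^{1-j}$ for $j\le L$, and put $\varphi_{L+1}=0$.

The digraph $G_1$ consists of the depot, one customer of level $1$ and the two arcs between them. To obtain $G_{j+1}$, replace each arc of $G_j$ by $M$ parallel paths of two arcs. Their middle vertices are new customers of level $j+1$. Every arc of $G_j$ has length $\lambda_j$. Let $c$ be the shortest-path distance in $G_L$, ignoring directions.

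Replacing arcs does not change the distances between existing vertices. Thus the $(2M)^{j-1}$ customers of level $j$ are at least $2\lambda_j$ apart, and each is at least $\lambda_j$ from the depot.

*An aggregated solution.* Choosing one of the $M$ paths uniformly at each replacement gives a random directed cycle of length $2$ through the depot. It visits a given customer of level $j$ with probability $\varphi_j$. Let $\bar X$ be its expected arc vector. Then $c(\bar X)\le2$, the depot has degree $1$, and a customer of level $j$ has degree $\varphi_j$. Also, $\bar X(\delta^-(S))\ge\varphi_j$ whenever $S\subseteq N'$ contains such a customer.

For (b), put $\zeta_t=\varphi_t-\varphi_{t+1}$. Let $\hat Z_i^t=\zeta_t$ if $i$ has level at most $t$, and $\hat Z_i^t=0$ otherwise. If $j$ is the smallest level in $S$, then

$$\sum_t\max_{i\in S}\hat Z_i^t=\sum_{t\ge j}\zeta_t=\varphi_j.$$

Moreover, $\sum_t\hat Z_0^t=1$. So $\bar X$ satisfies (4) in the instance of Lemma 4, and $\bar z\le2$.

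*A bound on PI.* Take an optimal solution of PI and a period $t$. For each customer $v$ of level $t$, let $f_v(u)=\max\{0,\lambda_t-c_{uv}\}$. These functions vanish at the depot. Their centers are at least $2\lambda_t$ apart, so $\sum_v|f_v(u)-f_v(u')|\le c_{uu'}$ for all $u,u'$. By (1) and (3),

$$c(X^t)\ge\sum_{v\text{ of level }t}2\lambda_tZ_v^t\ge2\lambda_t(2M)^{t-1}\zeta_t=2\zeta_t/\varphi_t. \tag{12}$$

Hence $z\ge2\sum_t\zeta_t/\varphi_t=2\big(1+(L-1)(1-1/M)\big)$, which proves (b).

For (a), take $M=2$ and $H=2^{L-1}$, so that each $H\zeta_t$ is an integer. Replace period $t$ by $H\zeta_t$ periods in which the customers of level at most $t$ have visit value $1$. Then (V) holds and $H\bar X$ satisfies (4), so $\bar z^+\le2H$. As in (12), each of the periods replacing $t$ costs at least $2/\varphi_t$ in PI. Thus $z^+\ge2H\sum_t\zeta_t/\varphi_t=H(L+1)$.

In both cases the aggregated value is positive, by the bounds of Section 5. ■

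Taking $M=2$ and the largest $L$ allowed by $n$ and $H$ completes the proof of Theorem 1. For fixed $H$, the lower bound in (b) tends to $H$ as $M$ grows.

In (a), the visits and quantities of the aggregated solution belong to a feasible integer plan. The logarithmic loss therefore persists under any valid inequalities that do not involve arc variables.

### 6.2 Asymmetric Costs and Sums of Identical Cuts

**Theorem 4** *Let $H\ge2$. In each of the following cases there is a single-vehicle instance in which every customer needs a delivery and, with (V) imposed, the period-indexed value is positive and at least $H$ times the aggregated value:*

*(a) the costs are asymmetric, the cuts (4b) are used, and $n=H^2+H-1$;*

*(b) the costs are symmetric, the cuts (5) replace (4b), and $n=H+1$.*

**Proof** (a) Let $u_1=u_{H+1}$ be the depot, and let $u_2,\dots,u_H$ be customers, called hubs. For each $t$, add $H$ customers $v_{t1},\dots,v_{tH}$ with arcs $(u_t,v_{tj})$ and $(v_{tj},u_{t+1})$. Arcs entering the depot have length $1$, and all others have length $0$. Let $c$ be the directed distance. Using Lemma 4, force a visit to each hub in every period and to each $v_{tj}$ in period $t$.

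Put $\bar X=1$ on the listed arcs. The degree constraints hold. A customer set containing a hub is entered by at least $H$ arcs, and a customer set $S$ without hubs is entered by $|S|$ arcs. So (4b) holds and $\bar z^+\le H$.

In PI, the circulation $X^t$ decomposes into cycles. Going from one customer $v_{tj}$ to another, or back to itself, costs at least $1$. A cycle through $q$ of these customers therefore costs at least $q$. Hence $c(X^t)\ge H$ for every $t$, and $z^+\ge H^2$.

(b) Place customers $a_1,\dots,a_H$ at one point at distance $1$ from the depot, and place a customer $a_0$ at the depot. Force a visit to $a_0$ in every period and to $a_t$ in period $t$. Every period then costs at least $2$, so $z^+\ge2H$.

Let $\bar X$ consist of one tour through $a_0,a_1,\dots,a_H$ and $H-1$ trips to $a_0$. It costs $2$ and satisfies (4a) and the second family in (5). The first family follows from the second by statement 2 of Lemma 4. ■

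## 7 Conclusions

We studied the removal of the period index from the arc variables of the IRP. For symmetric metric costs, when every customer needs a delivery and the visit inequalities are imposed, the LP bound falls by a factor of $\Theta(\log\min\{n,H\})$ in the worst case. The loss can be linear in $H$ if the visit inequalities are omitted, if the costs are asymmetric, or if only identical cuts are summed.

These are worst-case statements. We have not optimized the large constant in Theorem 2, and we have run no computational experiments. It remains to determine the best constant and the loss on benchmark instances. For practical use, one would also need to know whether a small or efficiently separable subfamily of (4b) retains the $O(\log H)$ guarantee.

## References

Adulyasak, Y., Cordeau, J.-F., and Jans, R. (2014). Formulations and branch-and-cut algorithms for multivehicle production and inventory routing problems. *INFORMS Journal on Computing*, 26(1):103–120.

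Agrawal, A., Klein, P., and Ravi, R. (1995). When trees collide: An approximation algorithm for the generalized Steiner problem on networks. *SIAM Journal on Computing*, 24(3):440–456.

Archetti, C., Bertazzi, L., Laporte, G., and Speranza, M. G. (2007). A branch-and-cut algorithm for a vendor-managed inventory-routing problem. *Transportation Science*, 41(3):382–391.

Archetti, C., Bianchessi, N., Irnich, S., and Speranza, M. G. (2014). Formulations for an inventory routing problem. *International Transactions in Operational Research*, 21(3):353–374.

Archetti, C. and Ljubić, I. (2021). Comparison of formulations for the inventory routing problem. Manuscript, ESSEC Business School, August 4, 2021.

Aumann, Y. and Rabani, Y. (1998). An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. *SIAM Journal on Computing*, 27(1):291–301.

Bang-Jensen, J., Frank, A., and Jackson, B. (1995). Preserving and increasing local edge-connectivity in mixed graphs. *SIAM Journal on Discrete Mathematics*, 8(2):155–178.

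Bryant, D. and Tupper, P. F. (2014). Diversities and the geometry of hypergraphs. *Discrete Mathematics and Theoretical Computer Science*, 16(2). arXiv:1312.5408.

Calinescu, G., Karloff, H., and Rabani, Y. (2005). Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34(2):358–372.

Coelho, L. C. and Laporte, G. (2014). Improved solutions for inventory-routing problems through valid inequalities and input ordering. *International Journal of Production Economics*, 155:391–397.

Desaulniers, G., Rakke, J. G., and Coelho, L. C. (2016). A branch-price-and-cut algorithm for the inventory-routing problem. *Transportation Science*, 50(3):1060–1076.

Fakcharoenphol, J., Rao, S., and Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3):485–497.

Goemans, M. X. and Bertsimas, D. J. (1993). Survivable networks, linear programming relaxations and the parsimonious property. *Mathematical Programming*, 60:145–166.

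Goemans, M. X. and Williamson, D. P. (1995). A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24(2):296–317.

Gupta, A., Nagarajan, V., and Ravi, R. (2010). An improved approximation algorithm for requirement cut. *Operations Research Letters*, 38(4):322–325.

Haimovich, M. and Rinnooy Kan, A. H. G. (1985). Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 10(4):527–542.

Imase, M. and Waxman, B. M. (1991). Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics*, 4(3):369–384.

Jozefiak, A. D. and Shepherd, F. B. (2023). Diversity embeddings and the hypergraph sparsest cut. arXiv:2303.04199.

Klein, P. N., Plotkin, S. A., Rao, S., and Tardos, É. (1997). Approximation algorithms for Steiner and directed multicuts. *Journal of Algorithms*, 22(2):241–269.

Lee, J. R. and Naor, A. (2005). Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, 160:59–95.

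Linial, N., London, E., and Rabinovich, Y. (1995). The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15(2):215–245.
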